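# Intrinsic Covariance Estimation for Sparse Riemannian Functional Data: An Elementary Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Lin and Yao obtained point-wise and uniform rates for an intrinsic local linear estimator of the covariance function of sparsely observed manifold-valued curves. An elementary proof of both rates is given. Two deterministic inequalities bound the errors of the mean and covariance estimators by the fluctuations of finitely many ordinary kernel sums. These fluctuations are controlled by a variance computation and Bernstein's inequality. The argument treats random, deterministic and hybrid designs together, and needs no empirical process theory, peeling or holonomy estimate. A coverage requirement missing from the original statement for hybrid designs is also identified.

## 1. Introduction

Longitudinal studies often record objects that lie on a Riemannian manifold, such as diffusion tensors, directions and compositions. Dai and Müller (2018) and Lin and Yao (2019) developed principal component analysis for fully observed curves of this kind. Dai, Lin and Müller (2021) treated sparse observations through an embedding. Shao, Lin and Yao (2022), hereafter SLY, dispensed with the embedding by transporting raw covariances to a common vector space and smoothing them there. Their main result, Theorems 4.1 and 4.2, is that this estimator attains the Euclidean point-wise and uniform rates of Zhang and Wang (2016).

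The difficulty is that every raw covariance and every transport depends on the estimated Fréchet mean. That estimate minimizes a criterion with signed weights, which need not be convex. SLY control it by entropy bounds, volume comparison and peeling, with a separate chaining theorem for deterministic designs. They pass to the covariance through a holonomy estimate and an expansion of the logarithmic map. Further arguments are imported from Petersen and Müller (2019) and Zhang and Wang (2016).

The proof given here has three components.

- **Reduction of the mean to a linear smoother.** If the empirical Fréchet criterion is accurate at a fixed finite set of points, then the error of its minimizer is at most a constant times its gradient at the true mean. An interpolation inequality shows this, and the same inequality gives the bias of the gradient.
- **Smoothness in place of holonomy.** The transported logarithms built from the estimated mean and from the true mean are two values of one smooth map. The mean value theorem compares them.
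- **One probabilistic lemma.** All remaining random quantities are bounded kernel sums over independent subjects. A single lemma controls them for both estimators and all three designs.

To our knowledge, the original proof is the only earlier proof of these theorems. Chang and Hu (2026) obtain minimax rates for different estimators, using sample splitting and a strongly convex loss. The uniform theories of local Fréchet regression in Chen and Müller (2022), Im and Jeon (2026) and Chouaf and Liu (2026) rest on entropy methods. The last paper also compares Hessians by interpolation, for a central limit theorem.

Our individual tools are classical. Linearization of the Fréchet score appears in Bhattacharya and Patrangenaru (2005), and Brunel and Serres (2025) bound the error by the score in the convex case. The treatment of the weights follows Tsybakov (2009, Section 1.6). Truncation followed by Bernstein's inequality on a grid is used by Li and Hsing (2010) and Zhang and Wang (2016). The interpolation lemma combines a Landau–Kolmogorov inequality with Marchaud's doubling argument (DeVore and Lorentz, 1993, Chapter 2). We prove the versions needed and use no lemma of SLY.

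The rates are those of SLY, and the bandwidth conditions are no stronger. Remarks 2.1, 4.1 and 4.3 spell out conventions that their proof uses tacitly and that we also adopt. One correction is unavoidable: a hybrid design can leave a smoothing window empty, and the original statement then fails (Remark 4.2).

Sections 2 and 3 describe the model and the estimators, and Section 4 states the results. Complete proofs follow in the appended Supplementary Material.

## 2. Covariance vector bundle

### 2.1. Preliminaries

Let $\mathcal M$ be a complete connected smooth Riemannian manifold with distance $d$. Write $\mathcal P_p^q$ for parallel transport along the shortest geodesic from $p$ to $q$, and put
$$\mathcal O=\{(p,y): y\text{ is not in the cut locus of }p\}.$$
We use the following textbook facts (Lee, 2018). Closed bounded subsets of $\mathcal M$ are compact. The set $\mathcal O$ is open and symmetric, and it contains the diagonal. On $\mathcal O$, the maps $d^2(p,y)$, $\mathrm{Log}_py$ and $\mathcal P_p^y$ are smooth, and $\mathrm{grad}_p\,d^2(p,y)=-2\,\mathrm{Log}_py$.

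The bundle $\mathbb L$ has as its fiber over $(p,q)$ the linear maps $T_p\mathcal M\to T_q\mathcal M$, with the Hilbert–Schmidt norm $\|\cdot\|_G$. With $u\otimes v=\langle u,\cdot\rangle v$, its parallel transport is the linear isometry determined by
$$\mathscr P_{(p,q)}^{(p',q')}(u\otimes v)=\mathcal P_p^{p'}u\otimes\mathcal P_q^{q'}v .$$

### 2.2. Riemannian functional data

Let $X$ be a second-order $\mathcal M$-valued process on $\mathcal T=[0,1]$, with Fréchet mean function $\mu$ and covariance function
$$\mathcal C(s,t)=\mathbf E\{\mathrm{Log}_{\mu(s)}X(s)\otimes\mathrm{Log}_{\mu(t)}X(t)\}.$$
Let $Y$ be its noisy version. Each of $n$ independent subjects has a copy $X_i$ of $X$ and $m\ge2$ observation times $T_{ij}$ independent of $X_i$. The observations $Y_{ij}$ satisfy
$$\mathrm{Log}_{\mu(T_{ij})}Y_{ij}=\mathrm{Log}_{\mu(T_{ij})}X_i(T_{ij})+\varepsilon_{ij}.$$
Given the times, $Y_{ij}$ has the law of $Y(T_{ij})$, and the errors are centered, mutually independent and independent of $X_i$. Hence, for $j\ne k$,
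$$\mathbf E\{\mathrm{Log}_{\mu(T_{ij})}Y_{ij}\otimes\mathrm{Log}_{\mu(T_{ik})}Y_{ik}\mid T_{ij},T_{ik}\}=\mathcal C(T_{ij},T_{ik}).\tag{1}$$

**Assumption 2.1.** There is a compact subset of $\mathcal O$ that, for every $t$, contains $(\mu(t),Y(t))$ almost surely.

**Remark 2.1.** To make the logarithms well behaved, SLY confine the data to a compact set $\mathcal K$ and to a geodesically convex set $\mathcal Q$. These conditions imply Assumption 2.1 whenever the continuous curve $\mu$ lies in the interior of $\mathcal Q$, for instance when $\mathcal Q=\mathcal M$; see Section S.1. In other cases, separation from the cut locus is tacit in their proof. Their Lemma 4.1 is a Lipschitz bound for $\mathrm{Log}$, and it fails near antipodal pairs on a sphere.

## 3. Estimation

One notation serves for both smoothers, indexed by the number $r$ of time arguments.

- For $r=1$, let $\alpha=(i,j)$, $T_\alpha=T_{ij}$, $Y_\alpha=Y_{ij}$ and $h_1=h_\mu$.
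- For $r=2$, let $\alpha=(i,j,k)$ with $j\ne k$, $T_\alpha=(T_{ij},T_{ik})$, $Y_\alpha=(Y_{ij},Y_{ik})$ and $h_2=h_{\mathcal C}$.

Set
$$M_r=n(mh_r)^r,\qquad \sigma_r^2=\frac1n+\frac1{M_r}.$$
The subscript $r$ is dropped when it is clear. The *window* of $x\in\mathcal T^r$ is $W(x)=x+[-h,h]^r$.

Put $U_\alpha=(T_\alpha-x)/h$ and $z_\alpha=(1,U_\alpha)^\top$. Let $K_\alpha$ be the product of the values of a kernel $K$ at the $r$ coordinates of $U_\alpha$. With $e_1$ the first unit vector, the local linear weights are
$$w_\alpha(x)=\frac1M K_\alpha\, e_1^\top\Gamma(x)^{-1}z_\alpha,\qquad \Gamma(x)=\frac1M\sum_\alpha K_\alpha z_\alpha z_\alpha^\top .$$
Since $\sum_\alpha w_\alpha z_\alpha^\top=e_1^\top$, they satisfy
$$\sum_\alpha w_\alpha(x)=1,\qquad\sum_\alpha w_\alpha(x)(T_\alpha-x)=0.\tag{2}$$

The mean estimator $\hat\mu(t)$ is any minimizer over $y\in\mathcal M$ of
$$\hat Q(y,t)=\sum_\alpha w_\alpha(t)\,d^2(Y_\alpha,y).$$
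The covariance estimator of SLY is the intercept of a weighted least squares fit in the fiber over $(\hat\mu(s),\hat\mu(t))$. By the normal equations, it equals
$$\hat{\mathcal C}(s,t)=\sum_\alpha w_\alpha(s,t)\,\mathscr P_{(\hat\mu(T_{ij}),\hat\mu(T_{ik}))}^{(\hat\mu(s),\hat\mu(t))}\big(\mathrm{Log}_{\hat\mu(T_{ij})}Y_{ij}\otimes\mathrm{Log}_{\hat\mu(T_{ik})}Y_{ik}\big).\tag{3}$$
Its error is
$$\mathcal E(s,t)=\big\|\mathscr P_{(\hat\mu(s),\hat\mu(t))}^{(\mu(s),\mu(t))}\hat{\mathcal C}(s,t)-\mathcal C(s,t)\big\|_G .$$

## 4. Asymptotic properties

The design, $m$ and the bandwidths may depend on $n$, and all assertions concern large $n$. Constants are positive and nonrandom, and they depend neither on $n$ nor on the time arguments. The values of $C$ and $c$ may change between occurrences. We assume throughout that one of the following three designs is used.

**Assumption 4.1 (Random design).** The $T_{ij}$ are i.i.d., with a density bounded above and away from zero on $\mathcal T$.

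**Assumption 4.2 (Deterministic design).** The times are nonrandom. An interval $I$ contains at most $c_2m|I|+1$ times of any one subject. For $r=1,2$ and every cube $Q\subset\mathcal T^r$, of volume $|Q|$,
$$c_1nm^r|Q|-1\le\#\{\alpha:T_\alpha\in Q\}\le c_2nm^r|Q|+1 .$$

**Assumption 4.3 (Hybrid design).** Each subject is scheduled at an $m$-element subset of $\{l/(L+1):1\le l\le L\}$. Every such subset has probability between $c_1\binom Lm^{-1}$ and $c_2\binom Lm^{-1}$. Independently of the schedules, the times receive i.i.d. perturbations in $(-\frac1{2L+2},\frac1{2L+2})$, with density between $c_3L$ and $c_4L$ on that interval.

**Remark 4.1.** SLY impose their pair counts on all rectangles, whereas squares suffice here. Pairs are understood to have $j\neq k$. Otherwise, for large $n$, their lower bound for an interval $I$ of length $3/(c_1nm)$ would contradict their upper bound for $I\times I$.

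Fix any sufficiently small $c_0>0$. Call $x\in\mathcal T^r$ *covered* if
$$\sum_\alpha\Pr\{T_\alpha\in W(x)\}\ge c_0M .$$
Let $\mathcal D_n$ be the set of pairs $(s,t)$ for which $s$, $t$ and $(s,t)$ are covered. When $h_r\to0$ and $M_r\to\infty$, Lemma S.1(d) shows that:

- $\mathcal D_n=\mathcal T^2$ under the random and deterministic designs;
- $\mathcal D_n=\mathcal T^2$ under the hybrid design if $L\min(h_\mu,h_{\mathcal C})\ge4$.

**Remark 4.2.** SLY state the hybrid case on all of $\mathcal T^2$, which is not possible. Take $L=m=2$, $s=t=1/3$ and $h_{\mathcal C}<1/6$. No subject has two times near $1/3$, so the window is empty and $\hat{\mathcal C}(s,t)$ is undefined. Their Lemmas S.4.1 and S.4.2 take coverage for granted. Restricting to $\mathcal D_n$ therefore omits no case that their argument reaches.

All randomness will enter through one kind of object. A *local sum* is a process
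$$S(x)=\frac1M\sum_\alpha f_\alpha(x),\qquad x\in\mathcal T^r,$$
where $f_\alpha(x)$ is a function of $(x,T_\alpha,Y_\alpha)$ with values in a Euclidean space of fixed dimension, and
$$|f_\alpha(x)|\le C\,1\{T_\alpha\in W(x)\},\qquad|f_\alpha(x)-f_\alpha(x')|\le C|x-x'|/h .\tag{4}$$
Its *fluctuation* is $\Delta(x)=|S(x)-\mathbf ES(x)|$.

**Lemma 4.1.** *If $h\to0$ and $M\to\infty$, every local sum has the following properties.*

(a) *$\mathbf E\Delta^2(x)\le C\sigma^2$ for all $x$.*

(b) *If $r=1$, then $\mathbf E\sup_{x\in I}\Delta(x)\le C(1+|I|/h)\sigma$ for every interval $I\subset\mathcal T$.*

(c) *If $M\ge\log n$ and $h\ge n^{-a}$ for a constant $a$, then $\sup_x\Delta(x)=O_p(\sigma\sqrt{\log n})$.*

### 4.1. Mean function

Let $F(y,t)=\mathbf Ed^2(Y(t),y)$.

**Assumption 4.4.** The kernel is symmetric and Lipschitz on $\mathbb R$. It is positive on $(-1,1)$, zero elsewhere, and decreasing on $[0,1]$.

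**Assumption 4.5.**

(a) $\partial_t^2F$ is bounded on compact subsets of $\mathcal N\times\mathcal T$, where $\mathcal N$ is a closed set containing a neighborhood of $\mu(\mathcal T)$ and the values of $\hat\mu$.

(b) For each $\eta>0$, $\inf\{F(y,t)-F(\mu(t),t):t\in\mathcal T,\ d(y,\mu(t))>\eta\}>0$.

(c) There are $\eta_1,C_1>0$ such that $F(y,t)-F(\mu(t),t)\ge C_1d^2(y,\mu(t))$ whenever $d(y,\mu(t))<\eta_1$.

**Remark 4.3.** The function $F$ is the $F^*$ of the proofs of SLY; their main text writes $X$ for $Y$. They state (a) on $\mathcal K$, and in their displays (S.4) and (S.5) they use the resulting bound on balls around $\mu(t)$ and at $\hat\mu(t)$. Their setting is thus the case $\mathcal N=\mathcal K$. One may also take $\mathcal N=\mathcal M$, which requires nothing of $\hat\mu$.

**Proposition 4.1.** *Let Assumptions 2.1, 4.4 and 4.5 hold, with $\mu$ of class $C^2$, $h_\mu\to0$ and $M_1\to\infty$. There are a local sum on $\mathcal T$, with fluctuation $\Delta_1$, and a constant $\epsilon_1$ such that, at every covered $t$,*
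$$\Delta_1(t)\le\epsilon_1\quad\Longrightarrow\quad d(\hat\mu(t),\mu(t))\le C\{h_\mu^2+\Delta_1(t)\}.$$

The implication holds sample by sample. Parts (a), (b) and (c) of Lemma 4.1 therefore turn it into point-wise, locally uniform and uniform rates for $\hat\mu$.

### 4.2. Covariance function

**Assumption 4.6.** The map $\mathcal C:\mathcal T^2\to\mathbb L$ is of class $C^2$.

As in Section 2.4 of SLY, smoothness refers to charts of $\mathbb L$, which include the base point $(\mu(s),\mu(t))$. In particular, $\mu$ is of class $C^2$.

Let $\delta(s,t)$ be the maximum of $d(\hat\mu(u),\mu(u))$ as $u$ ranges over $s$, $t$ and the observation times within $h_{\mathcal C}$ of $s$ or $t$.

**Proposition 4.2.** *Let Assumptions 2.1, 4.4 and 4.6 hold, with $h_{\mathcal C}\to0$ and $M_2\to\infty$. There are a local sum on $\mathcal T^2$, with fluctuation $\Delta_2$, and a constant $\epsilon_2$ such that, at every covered $(s,t)$,*
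$$\Delta_2(s,t)+\delta(s,t)\le\epsilon_2\quad\Longrightarrow\quad\mathcal E(s,t)\le C\{h_{\mathcal C}^2+\Delta_2(s,t)+\delta(s,t)\}.$$

The two theorems of SLY follow. Each includes the assertion that the estimator is well defined with probability tending to one.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.4–4.6 hold, under any of the three designs. Suppose that $h_\mu\to0$, $h_{\mathcal C}=O(h_\mu)$ and $\min(nmh_\mu,nm^2h_{\mathcal C}^2)\to\infty$. Then, for each fixed $(s,t)$ that lies in $\mathcal D_n$ for all large $n$,*
$$\mathcal E^2(s,t)=O_p\Big(h_\mu^4+h_{\mathcal C}^4+\frac1n+\frac1{nmh_\mu}+\frac1{nm^2h_{\mathcal C}^2}\Big).$$

**Theorem 4.2.** *Let Assumptions 2.1 and 4.4–4.6 hold, under any of the three designs. Suppose that both bandwidths tend to zero and are at least $n^{-a}$ for some constant $a$, and that $\min(nmh_\mu,nm^2h_{\mathcal C}^2)/\log n\to\infty$. Then*
$$\sup_{(s,t)\in\mathcal D_n}\mathcal E^2(s,t)=O_p\Big(h_\mu^4+h_{\mathcal C}^4+\frac{\log n}n+\frac{\log n}{nmh_\mu}+\frac{\log n}{nm^2h_{\mathcal C}^2}\Big).$$

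The original Theorem 4.2 assumes $\min(nh_\mu,nh_{\mathcal C}^2)\gtrsim1$, which implies our lower bound with $a=2$.

# Supplementary Material

## S.1. Additional geometric background

**Coordinates.** Let $\mu$ be of class $C^2$. Fix a parallel orthonormal frame along $\mu$, and use it to write tangent vectors and elements of $\mathbb L$ along $\mu$ as vectors and matrices. Let $B_t$ be the closed ball of radius $\rho$ about $\mu(t)$, in the corresponding normal coordinates. Let $I_t=\{u\in\mathcal T:|u-t|\le\rho'\}$.

Choose $\rho$ and then $\rho'$ small enough for two properties to hold. First, $d(\mu(u),\mu(t))\le\rho/2$ for $u\in I_t$. Second, all pairs $(p,q)$ and $(p,Y(u))$ with $p,q\in B_t$ and $u\in I_t$ lie in one compact subset of $\mathcal O$. This is possible by Assumption 2.1, because $\mathcal O$ is open. Compactness then gives:

> **(G)** For $p,q\in B_t$ and $u\in I_t$, the maps $d^2(Y(u),p)$, $\mathrm{Log}_pY(u)$ and $\mathcal P_q^p$ have derivatives of each order in $(p,q)$ bounded by constants. Coordinate distance on $B_t$ is uniformly comparable to $d$.

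Differentiating under the expectation gives the same bounds for $F(\cdot,u)$. For large $n$, both bandwidths are smaller than $\rho'$.

**Justification of Remark 2.1.** This paragraph is not used in the proofs below. Bishop (1977) showed that, on a complete manifold, the points joined to $y$ by more than one shortest geodesic are dense in the cut locus of $y$. Shortest geodesics between points of $\mathcal Q$ are unique, so no $y\in\mathcal Q$ has a cut point in the interior of $\mathcal Q$. If this interior contains the compact set $\mu(\mathcal T)$, the shortest geodesic from $y$ to $\mu(t)$ remains shortest when prolonged by a fixed length. That property passes to limits. Hence the compact closure of $\mu(\mathcal T)\times(\mathcal Q\cap\mathcal K)$ lies in $\mathcal O$.

## S.2. Proofs of main results

The proofs use three lemmas from Section S.3: Lemma S.1 counts design points, Lemma S.2 treats linear smoothing, and Lemma S.3 is the interpolation inequality.

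**Proof of Lemma 4.1.** Write $S=\sum_iS_i$, where the contributions $S_i$ of the subjects are independent. Let $N_i(x)$ be the number of indices $\alpha$ of subject $i$ with $T_\alpha\in W(x)$. Put $\lambda=(mh)^r$, so that $M=n\lambda$.

(a) By (4), $|S_i|\le CN_i/M$. Lemma S.1(b) gives
$$\mathbf E\Delta^2(x)\le\sum_i\mathbf E|S_i(x)|^2\le\frac{Cn(\lambda+\lambda^2)}{(n\lambda)^2}=C\sigma^2.\tag{5}$$

(b) Set $f_\alpha'=0$ where the derivative does not exist, and let $S'=M^{-1}\sum_\alpha f'_\alpha$. The functions $hf_\alpha'$ satisfy the first bound in (4), which is all that (5) uses. Thus $\mathbf E|S'-\mathbf ES'|\le C\sigma/h$ at each point. For a fixed $x_0\in I$, take expectations in
$$\sup_I\Delta\le\Delta(x_0)+\int_I|S'(x)-\mathbf ES'(x)|\,\mathrm dx .$$

(c) We may assume that $S$ is real valued. Let $\tilde S=\sum_iS_i1_{E_i}$, with the events $E_i$ of Lemma S.1(c). With probability tending to one, $\tilde S=S$ everywhere. By Cauchy–Schwarz and (5),
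$$|\mathbf ES(x)-\mathbf E\tilde S(x)|\le C\sigma\Big\{\sum_i\Pr(E_i^c)\Big\}^{1/2}\le C\sigma .$$
The summands of $\tilde S(x)$ are independent and have total variance at most $V=C\sigma^2$. Since $M\ge\log n$, after centering they are bounded by
$$b=C(M^{-1}+n^{-3/4})\le C\sigma/\sqrt{\log n}.$$
Bernstein's inequality bounds the probability of a deviation larger than $z$ by $2\exp\{-z^2/(2V+2bz/3)\}$. Therefore, for $R\ge1$,
$$\Pr\{|\tilde S(x)-\mathbf E\tilde S(x)|>R\sigma\sqrt{\log n}\}\le2n^{-cR}.$$
A grid of mesh $n^{-3a-1}$ has polynomially many points, so a union bound with $R$ large proves the claim on the grid. By (4), $\Delta$ is Lipschitz with constant $Ch^{-r-1}\le Cn^{3a}$. Leaving the grid thus costs at most $C/n\le C\sigma$. ∎

**Proof of Proposition 4.1.** Fix $t$ and work in the coordinates of $B_t$, where $\mu(t)=0$. The symbol $\nabla$ denotes differentiation in these coordinates.

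*Step 1: bias of the score.* Let $H(u)=\nabla^2F(0,u)$ for $u\in I_t$. We may take $\rho$ so small that $B_t\subset\mathcal N$ for all $t$. By (G), Assumption 4.5(a) and Lemma S.3(b), $H$ is Lipschitz. Since $\mu(u)$ minimizes $F(\cdot,u)$,
$$0=\nabla F(\mu(u),u)=\nabla F(0,u)+H(u)\mu(u)+O(|u-t|^2).$$
As $\mu$ is of class $C^2$, it follows that
$$\mathbf E\,\mathrm{Log}_{\mu(t)}Y(u)=-\tfrac12\nabla F(0,u)=\tfrac12H(t)\mu'(t)(u-t)+O(|u-t|^2).\tag{6}$$

*Step 2: the score bounds the error.* Suppose that $\sum_\alpha|w_\alpha(t)|\le C_0$, where $C_0$ is the constant of Lemma S.2. If $d(y,\mu(t))=R$, then $|d^2(Y_\alpha,y)-R^2|\le C(1+R)$ because the data are bounded. By (2),
$$|\hat Q(y,t)-R^2|\le C(1+R).$$
Hence minimizers exist and lie within a constant distance of $\mu(t)$. So there is a fixed compact set $\mathcal N_0\subset\mathcal N$ containing $\hat\mu(t)$ and $B_t$.

Put $D=\hat Q(\cdot,t)-F(\cdot,t)$. We claim that, for some constant $\kappa$,
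$$\sup_{\mathcal N_0}|D|\le\kappa\quad\Longrightarrow\quad d(\hat\mu(t),\mu(t))\le\frac4{C_1}\Big|\sum_\alpha w_\alpha(t)\,\mathrm{Log}_{\mu(t)}Y_\alpha\Big|.\tag{7}$$
Indeed, minimality of $\hat\mu(t)$ gives
$$F(\hat\mu(t),t)-F(\mu(t),t)\le D(\mu(t))-D(\hat\mu(t))\le2\kappa.\tag{8}$$
Let $0<\eta<\min(\rho,\eta_1)$. If $\kappa$ is small enough, Assumption 4.5(b) forces $d(\hat\mu(t),\mu(t))\le\eta$. Let $v$ be the coordinate vector of $\hat\mu(t)$, so that $|v|=d(\hat\mu(t),\mu(t))$.

By (G), the derivatives of $D$ on $B_t$ are bounded by constants. Lemma S.3(a) then gives $|\nabla^2D(0)|\le C\kappa^{3/5}$. Assumption 4.5(c), (8) and Taylor's formula yield
$$C_1|v|^2\le D(0)-D(v)\le|\nabla D(0)|\,|v|+C(\kappa^{3/5}+\eta)|v|^2 .$$
Choose $\eta$, and then $\kappa$, so that $C(\kappa^{3/5}+\eta)\le C_1/2$. Since $\nabla D(0)=-2\sum_\alpha w_\alpha(t)\mathrm{Log}_{\mu(t)}Y_\alpha$, this proves (7).

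*Step 3: finitely many points suffice.* When $\sum_\alpha|w_\alpha(t)|\le C_0$, the function $D$ is $C$-Lipschitz on $\mathcal N_0$. Hence there are $y_1,\dots,y_J\in\mathcal N_0$, independent of $n$ and $t$, with
$$\sup_{\mathcal N_0}|D|\le\kappa/2+\max_l|D(y_l)|.$$
Apply Lemma S.2 to
$$\xi_\alpha(t)=\big(\mathrm{Log}_{\mu(t)}Y_\alpha,\ d^2(Y_\alpha,y_1),\dots,d^2(Y_\alpha,y_J)\big),$$
with target $\theta(t)=(0,F(y_1,t),\dots,F(y_J,t))$. Its hypotheses hold by (G), (6) and Assumption 4.5(a). Let $\Delta_1$ be the resulting fluctuation.

If $t$ is covered and $\Delta_1(t)\le\epsilon_1\le\epsilon_0$, the lemma gives $\sum_\alpha|w_\alpha(t)|\le C_0$ and
$$\Big|\sum_\alpha w_\alpha(t)\mathrm{Log}_{\mu(t)}Y_\alpha\Big|+\max_l|D(y_l)|\le C\{h_\mu^2+\Delta_1(t)\}.$$
For small $\epsilon_1$ and large $n$, the right side is at most $\kappa/2$. Now (7) completes the proof. ∎

**Proof of Proposition 4.2.** For $|T_{ij}-s|\le h_{\mathcal C}$, consider the map
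$$\Phi(p,q)=\mathcal P_p^{\mu(s)}\mathcal P_q^p\,\mathrm{Log}_qY_{ij},\qquad p,q\in B_s .$$
By (G), it is bounded and Lipschitz with uniform constants. Take $\epsilon_2\le\rho/2$, so that $\hat\mu(s)$ and $\hat\mu(T_{ij})$ lie in $B_s$. Set
$$\hat V_{ij}(s)=\Phi(\hat\mu(s),\hat\mu(T_{ij})),\qquad V_{ij}(s)=\Phi(\mu(s),\mu(T_{ij})).$$
Then $|\hat V_{ij}(s)-V_{ij}(s)|\le C\delta(s,t)$, and likewise at $t$. With $\xi_\alpha(s,t)=V_{ij}(s)\otimes V_{ik}(t)$, formula (3) gives
$$\begin{aligned}\mathcal E(s,t)&=\Big\|\sum_\alpha w_\alpha\hat V_{ij}(s)\otimes\hat V_{ik}(t)-\mathcal C(s,t)\Big\|_G\\&\le\Big\|\sum_\alpha w_\alpha\xi_\alpha-\mathcal C(s,t)\Big\|_G+C\delta(s,t)\sum_\alpha|w_\alpha|.\end{aligned}\tag{9}$$

In the fixed frame, $\xi_\alpha$ is a bounded matrix that is Lipschitz in $(s,t)$. By (1),
$$\mathbf E\{\xi_\alpha(s,t)\mid T_\alpha=(u,v)\}=\mathscr P_{(\mu(u),\mu(v))}^{(\mu(s),\mu(t))}\mathcal C(u,v).$$
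By (G) and Assumption 4.6, the right side has uniformly bounded second derivatives in $(u,v)\in I_s\times I_t$. It equals $\mathcal C(s,t)$ at $(u,v)=(s,t)$. Thus Lemma S.2 applies with $\theta=\mathcal C$, and for $\epsilon_2\le\epsilon_0$ it bounds both terms in (9) as required. ∎

**Proof of Theorem 4.1.** Let $\Delta_1^*$ be the supremum of $\Delta_1$ over the points within $h_{\mathcal C}$ of $s$ or $t$. Since $h_{\mathcal C}=O(h_\mu)$, Lemma 4.1(b) gives $\Delta_1^*=O_p(\sigma_1)=o_p(1)$. The points $s$ and $t$ are covered, and so is every observation time by Lemma S.1(d). Proposition 4.1 therefore gives $\delta(s,t)=O_p(h_\mu^2+\sigma_1)$.

By Lemma 4.1(a), $\Delta_2(s,t)=O_p(\sigma_2)=o_p(1)$. Proposition 4.2 now yields
$$\mathcal E(s,t)=O_p(h_\mu^2+h_{\mathcal C}^2+\sigma_1+\sigma_2).\qquad∎$$

**Proof of Theorem 4.2.** Lemma 4.1(c) gives $\sup\Delta_r=O_p(\sigma_r\sqrt{\log n})=o_p(1)$ for $r=1,2$. With probability tending to one, the two propositions therefore apply at all covered points at once, and
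$$\sup_{\mathcal D_n}\mathcal E\le C\big(h_\mu^2+h_{\mathcal C}^2+\sup\Delta_1+\sup\Delta_2\big).\qquad∎$$

## S.3. Technical lemmas

Recall that $\lambda=(mh)^r$ and that $N_i(x)$ counts the indices $\alpha$ of subject $i$ with $T_\alpha\in W(x)$. The first lemma is the only place where the designs are distinguished.

**Lemma S.1 (counts).** *Let $h\to0$ and $M\to\infty$.*

(a) *$\sum_\alpha\Pr(T_\alpha\in Q)\le Cnm^r|Q|+1$ for every cube $Q\subset\mathbb R^r$.*

(b) *$\sum_i\mathbf EN_i^2(x)\le Cn(\lambda+\lambda^2)$.*

(c) *If $h\ge n^{-a}$, then for a suitable $C$ the events $E_i=\{\sup_xN_i(x)\le C(1+n^{1/4}\lambda)\}$ satisfy $\sum_i\Pr(E_i^c)\to0$.*

(d) *Every $x\in\mathcal T^r$ is covered under the random and deterministic designs, and under the hybrid design if $Lh\ge4$. For $r=1$, every observation time is covered under all three designs.*

**Proof.** Every window contains a cube of side $h$ inside $\mathcal T^r$. Also, the part of any cube inside $\mathcal T^r$ lies in a cube within $\mathcal T^r$ that is no larger.

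For the deterministic design, these observations give (a) and (d). Moreover $N_i\le(1+2c_2mh)^r\le C(1+\lambda)$ and $\sum_iN_i\le Cn\lambda$, which give (b) and (c).

Consider the other two designs. Counts do not depend on the order of a subject's times, so we list those times in uniformly random order. There is then a constant $A$ such that, for all $k\le m$,
$$\text{any $k$ times of one subject have joint density at most }A^k.\tag{10}$$
This is clear for the random design. For the hybrid design the density is at most
$$\frac{c_2(c_4L)^k}{L(L-1)\cdots(L-k+1)}\le c_2(ec_4)^k,$$
because the denominator is $k!\binom Lk\ge(k/e)^k(L/k)^k$.

Part (a) follows from (10). For (b), two indices of one subject together involve $k$ distinct times, where $r\le k\le2r$. There are at most $Cm^k$ such pairs of indices, so
$$\mathbf EN_i^2(x)\le C\sum_{k=r}^{2r}(mh)^k\le C(\lambda+\lambda^2).$$

For (c), take at most $C/h$ intervals of length $4h$ such that every subinterval of $\mathcal T$ of length at most $2h$ lies in one of them. Let $k=\lceil8(a+2)+4eAmh\,n^{1/8}\rceil$. By (10), the probability that one of these intervals contains at least $k$ times of subject $i$ is at most
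$$\frac Ch\binom mk(4Ah)^k\le Cn^a\Big(\frac{4eAmh}k\Big)^k\le Cn^{a-k/8}\le Cn^{-2}.$$
Outside this event, $\sup_xN_i(x)\le k^r\le C(1+n^{1/4}\lambda)$.

Part (d) is immediate for the random design, as there are at least $nm^r/2$ indices $\alpha$. For the hybrid design, call the interval of length $1/(L+1)$ centered at a grid point its cell. The density of $T_\alpha$ is at least $c_1c_3^r$ at all points whose coordinates lie in distinct cells. In a cube of side $h$ inside $\mathcal T^r$, the remaining points have volume at most $3h^{r-1}/L$. This is at most $3h^r/4$ when $Lh\ge4$. Finally, the cells fill an interval of length at least $2/3$, so the window of an observation time meets them in length at least $h$. ∎

**Lemma S.2 (linear smoothing).** *Let Assumption 4.4 hold, with $h\to0$ and $M\to\infty$. Let $\xi_\alpha(x)$ be a function of $(x,T_\alpha,Y_\alpha)$, defined when $T_\alpha\in W(x)$, with values in a fixed Euclidean space. Suppose that it is bounded by $C$, is $C$-Lipschitz in $x$, and satisfies*
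$$|\mathbf E\{\xi_\alpha(x)\mid T_\alpha\}-\theta(x)-\beta(x)(T_\alpha-x)|\le Ch^2$$
*for nonrandom vectors $\theta(x)$ and linear maps $\beta(x)$. Then there is a local sum such that, at every covered $x$ with $\Delta(x)\le\epsilon_0$, the weights are well defined and*
$$\sum_\alpha|w_\alpha(x)|\le C_0,\qquad\Big|\sum_\alpha w_\alpha(x)\xi_\alpha(x)-\theta(x)\Big|\le C\{h^2+\Delta(x)\}.$$
*The constants $\epsilon_0$ and $C_0$ do not depend on the choice of $\xi_\alpha$.*

**Proof.** We first bound $\mathbf E\Gamma(x)$ from below. Fix a unit vector $v=(v_0,v')\in\mathbb R^{1+r}$. Divide $[-1,1]^r$ into $q^r$ equal cubes, where $q\ge4$. Discard each cube that touches the boundary or contains a point $u$ with $|v_0+v'\cdot u|\le1/q$.

If such a point exists, then $1\le|v_0|+|v'|\le1/4+(1+\sqrt2)|v'|$, so $|v'|\ge1/4$. The cubes of the second kind therefore lie in a slab of width $C/q$, and at most $Cq^{r-1}$ cubes are discarded in all. By Lemma S.1(a), the expected number of $U_\alpha$ in them is at most $CM/q+Cq^{r-1}$. Fix $q$ so large that this is at most $c_0M/2$ for large $n$.

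As $x$ is covered, the expected number in the retained cubes is at least $c_0M/2$. Hence
$$v^\top\mathbf E\Gamma(x)v\ge\tfrac12c_0K(1-2/q)^rq^{-2}=:2\epsilon_0 .$$

Now take $S=(\Gamma,Z)$, where
$$Z(x)=\frac1M\sum_\alpha K_\alpha z_\alpha\big[\xi_\alpha(x)-\mathbf E\{\xi_\alpha(x)\mid T_\alpha\}\big]^\top .$$
This is a local sum, since $K$ is Lipschitz and vanishes at $\pm1$. Also $\mathbf EZ=0$, so $|Z|\le\Delta$.

If $\Delta(x)\le\epsilon_0$, all eigenvalues of $\Gamma(x)$ are at least $\epsilon_0$, and $\Gamma_{11}(x)\le C$ by Lemma S.1(a). Thus $\sum_\alpha|w_\alpha|\le\sqrt3\,\Gamma_{11}/\epsilon_0\le C_0$. By (2), the weights cancel the linear term in the conditional mean, so
$$\Big|\sum_\alpha w_\alpha\xi_\alpha-\theta\Big|\le|e_1^\top\Gamma^{-1}Z|+CC_0h^2\le\Delta/\epsilon_0+CC_0h^2.\qquad∎$$

**Lemma S.3 (interpolation).** *Let $B$ be a Euclidean ball of radius $\rho$ about $0$.*

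(a) *If $g$ and its derivatives up to order five are bounded by $A$ on $B$, then $|\nabla^2g(0)|\le C(\sup_B|g|)^{3/5}$.*

(b) *Let $I\subset[0,1]$ be an interval of length at least $\rho'$. If each $g(\cdot,u)$, $u\in I$, is as in (a) and $|\partial_u^2g|\le A$ on $B\times I$, then $H(u)=\nabla^2g(0,u)$ is $C$-Lipschitz on $I$.*

*Here $C$ depends only on $A$, $\rho$, $\rho'$ and the dimension.*

**Proof.** (a) Let $\epsilon=\sup_B|g|$, which we may assume positive. Let $P$ be the Taylor polynomial of $g$ of degree four at $0$. For $0<\tau\le\rho$ and $|v|\le1$, we have $|P(\tau v)|\le\epsilon+C\tau^5$. All norms on the polynomials of degree at most four are equivalent, so
$$\tau^2|\nabla^2g(0)|\le C(\epsilon+\tau^5).$$
Take $\tau=\rho(\epsilon/A)^{1/5}$.

(b) When $u,u+2\ell\in I$, the second difference $g(\cdot,u+2\ell)-2g(\cdot,u+\ell)+g(\cdot,u)$ is bounded by $A\ell^2$. By (a), the difference quotient $R(\ell)=\{H(u+\ell)-H(u)\}/\ell$ satisfies
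$$|R(2\ell)-R(\ell)|=\frac{|H(u+2\ell)-2H(u+\ell)+H(u)|}{2|\ell|}\le C|\ell|^{1/5}.$$
Any two distinct points of $I$ can be labeled $u$ and $u+\ell$ so that $I$ extends at least $|I|/2$ from $u$ in the direction of $\ell$. Let $k\ge0$ be the largest integer with $u+2^k\ell\in I$. Then $\rho'/4\le2^k|\ell|\le1$. Since $H$ is bounded,
$$|R(\ell)|\le|R(2^k\ell)|+C\sum_{j=0}^{k-1}(2^j|\ell|)^{1/5}\le C.\qquad∎$$
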